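# Generalization Error Curves for Non-analytic Spectral Algorithms down to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gan, Shi and Lin determined the generalization error of analytic spectral algorithms up to a factor $1+o_{\mathbb P}(1)$. Their theorem assumes eigenvalues $\lambda_j\asymp j^{-\beta}$, a uniform bound on averaged eigenfunctions, and regularization $\lambda=\Omega(n^{-\theta})$ with $\theta<\beta$. We prove the same formula whenever $\lambda\to0$ and $n^\beta\lambda\to\infty$. It holds for all Lipschitz filters, and for discontinuous filters such as spectral cut-off when little mass lies near the jump. The uniform bound is replaced by a moment condition of order $p>\beta$. For $\lambda=O(n^{-\beta})$, we improve their lower bound $(\ln n)^{-4}$ to a constant, and here $p>1$ suffices. We also show that the range of $\lambda$ and the threshold $p>\beta$ are sharp, and that the condition at the jump cannot be dropped.

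## 1. Introduction

In the neural tangent kernel regime [11], training a wide network amounts to running a spectral algorithm for kernel regression. This has renewed interest in the *generalization error curve*: the error of a given algorithm on a given regression function, as a function of the sample size $n$ and the regularization parameter $\lambda$.

Li, Gan, Shi and Lin [14] proved that the spectral estimator $\hat f_\lambda$ with filter $\varphi$ satisfies
$$
\mathbb E\Big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\Big|\,X\Big]=(1+o_{\mathbb P}(1))\Big(\mathcal R_\varphi^2(\lambda;f^*)+\frac{\sigma^2}{n}\mathcal N_{2,\varphi}(\lambda)\Big),\tag{1}
$$
where the deterministic bias and variance on the right are defined in (4). They assume eigenvalue decay $j^{-\beta}$, a regular reproducing kernel Hilbert space (RKHS), an analytic filter, a two-sided source condition, and $\lambda=\Omega(n^{-\theta})$ for some $\theta<\beta$. For $\lambda=O(n^{-\beta})$ they show that the error is $\Omega_{\mathbb P}((\ln n)^{-4})$. They leave open whether (1) holds for spectral clipping and spectral cut-off.

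In this paper we prove a theorem that contains theirs and extends it in five ways.

- **Filter.** Analyticity is removed. Formula (1) holds for clipping. For cut-off it holds under a non-concentration condition, and it can fail otherwise.
- **Range.** Formula (1) holds as soon as $n^\beta\lambda\to\infty$, with no polynomial or logarithmic margin.
- **Interpolation.** For $\lambda=O(n^{-\beta})$, the error is at least $c\sigma^2$ with probability tending to one.
- **Kernel.** An $L^p$ bound replaces the uniform bound that defines a regular RKHS. This admits, for example, the Laplace kernel with input densities that vanish.
- **Regression function.** No lower bound on its coefficients is needed.

Counterexamples show that the range and the moment threshold are optimal. We also give a finite-sample version of (1) that makes no assumption on the eigenvalues or on $f^*\in L^2$.

### 1.1 Related works

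**Rates for spectral algorithms.** Convergence rates and minimax optimality are studied in [2, 4, 9, 25]. The order of the whole curve for kernel ridge regression (KRR) was found in [15]. Instance-wise bounds up to constant factors appear in [12, 13]. In particular, Kim et al. [12] use Schur multipliers to treat general filters, including cut-off, for features with independent sub-Gaussian coordinates. These results do not identify the leading constant.

**Exact error curves.** The closest work is [14]. Deterministic equivalents for ridge regression are proved in [7, 20] under concentration assumptions on the features. Formulas for general filters are derived in [23] for a Gaussian model and a translation-invariant model, and [17] treats growing dimension.

Cheng [6] recently proved deterministic equivalents for analytic filters. They cover the scale $\lambda\asymp n^{-\beta}$, where we give no formula. His features must have independent sub-Gaussian coordinates or satisfy convex concentration. This excludes the Fourier features of a periodic kernel, since $m^{-1/2}\sum_{j\le m}\cos(2\pi jx)$ has fourth moment of order $m$.

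**Kernel interpolation.** Constant lower bounds are known for Sobolev-type spaces [3, 10]. For general kernels with $\lambda_j\asymp j^{-\beta}$, the bounds we know of are $n^{-\varepsilon}$ when the embedding index is $1/\beta$ [16, 24], and $(\ln n)^{-4}$ for a regular RKHS [14]. Neither implies inconsistency in $L^2$.

## 2. Preliminaries

### 2.1 Reproducing kernel Hilbert space

Let $(x,y)$ be a random pair in $\mathcal X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Write $\mu$ for the law of $x$, $L^p=L^p(\mu)$, and $f^*(x)=\mathbb E[y|x]$. Let $k$ be a bounded measurable kernel with separable RKHS $\mathcal H$, rescaled so that $k(x,x)\le1$, and put $k_x=k(x,\cdot)$. We use real scalars; the complex case needs only notational changes.

Let $S:\mathcal H\to L^2$ be the inclusion and $T=S^*S=\mathbb E\,k_x\otimes k_x$. Since $k_x\perp\operatorname{Ker}S$ almost surely, we may replace $\mathcal H$ by $(\operatorname{Ker}S)^\perp$. Then $T$ has eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots>0$, with eigenfunctions $e_j$ that are orthonormal in $L^2$. The vectors $v_j=\lambda_j^{1/2}e_j$ form an orthonormal basis of $\mathcal H$, and $\|f\|_{L^2}=\|T^{1/2}f\|_{\mathcal H}$ for $f\in\mathcal H$.

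**Assumption 1 (Eigenvalue decay).** $\lambda_j\asymp j^{-\beta}$ for some $\beta>1$.

**Interpolation spaces.** The space $[\mathcal H]^s$ consists of the functions $\sum_ja_je_j$ with $\sum_j\lambda_j^{-s}a_j^2<\infty$. We write $f_j=\langle f^*,e_j\rangle_{L^2}$.

**$p$-regular RKHS.** Put $T_\lambda=T+\lambda$. The leverage function (compare [1]) and the effective dimensions are
$$
\ell_\lambda(x)=\|T_\lambda^{-1/2}k_x\|_{\mathcal H}^2=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}e_j(x)^2,\qquad \mathcal N_q(\lambda)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\lambda}\Big)^q .
$$
Thus $\ell_\lambda\le1/\lambda$ and $\mathbb E\ell_\lambda=\mathcal N_1(\lambda)$.

**Assumption 2 ($p$-regular RKHS).** There are $p\in(1,\infty]$ and $M\ge1$ such that
$$
\|\ell_\lambda\|_{L^p}\le M\lambda^{-1/\beta},\qquad 0<\lambda\le1.\tag{2}
$$

**Example 2.1 (Regular RKHS).** A regular RKHS in the sense of [14] satisfies $\ell_\lambda\le C\mathcal N_1(\lambda)$ [14, Section 4.2]. Under Assumption 1, this gives (2) with $p=\infty$. By the triangle inequality, Assumption 1 and $\sup_j\|e_j\|_{L^{2p}}<\infty$ also imply (2).

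**Example 2.2 (Arbitrary input distributions).** Let $\mathcal X$ be a bounded subset of $\mathbb R^d$ or the sphere $\mathbb S^d$, and suppose that $\|k_x-k_{x'}\|_{\mathcal H}^2\le C|x-x'|^\gamma$ for some $\gamma>0$. Then, for *every* $\mu$, (2) holds with $\beta=1+\gamma/d$ and any $p<1+d/\gamma$. So one can take $p>\beta$ whenever $\gamma<d$.

The Laplace kernel on $\mathbb R^d$ has $\gamma=1$. It satisfies Assumption 1 with this $\beta$ if $\mu$ has a density bounded below on some ball. If that density is continuous and vanishes at a point of its support, the RKHS is not regular. These claims are proved in Appendix B.1.

### 2.2 Spectral algorithm

Let $(x_i,y_i)_{i\le n}$ be i.i.d. copies of $(x,y)$. Put $X=(x_1,\dots,x_n)$, $T_X=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$ and $T_{X\lambda}=T_X+\lambda$.

**Definition 2.1 (Filter).** A filter is a family of Borel functions $\varphi_\lambda:[0,1]\to\mathbb R$, $\lambda\in(0,1)$, with remainders $\psi_\lambda(z)=1-z\varphi_\lambda(z)$, such that for some constants $E,F\ge1$,
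$$
(z+\lambda)|\varphi_\lambda(z)|\le E,\qquad z|\psi_\lambda(z)|\le F\lambda .\tag{3}
$$
The associated estimator is $\hat f_\lambda=\varphi_\lambda(T_X)\frac1n\sum_iy_ik_{x_i}$.

Neither monotonicity nor continuity is required. We measure the smoothness of a filter in the variable $u=\lambda/(z+\lambda)$, which ranges over $I_\lambda=[\lambda/(1+\lambda),1]$. We write $u_j=\lambda/(\lambda_j+\lambda)$.

**Definition 2.2 (Profile and Lipschitz defect).** The *profile* $g=g_\lambda:I_\lambda\to[-E,E]$ is given by $g(u)=(z+\lambda)\varphi_\lambda(z)$. For $\Lambda\ge1$, its *Lipschitz defect* is
$$
\omega_\Lambda(u)=\sup_{u'\in I_\lambda}\big(|g(u')-g(u)|-\Lambda|u'-u|\big)\in[0,2E].
$$
The filter is *Lipschitz* if there is a $\Lambda$ such that $\omega_\Lambda\equiv0$ for all $\lambda$.

**Example 2.3 (Analytic filters).** Every filter that satisfies the analyticity assumption of [14] is Lipschitz (Appendix B.2). This includes KRR, for which $g\equiv1$, as well as iterated ridge, gradient flow and gradient descent.

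**Example 2.4 (Spectral clipping).** For $\varphi_\lambda(z)=1/\max(z,\lambda)$, the profile is $g(u)=1/\max(u,1-u)$. It is $4$-Lipschitz.

**Example 2.5 (Spectral cut-off).** For $\varphi_\lambda(z)=z^{-1}\mathbf 1\{z\ge\lambda\}$, the profile is $g(u)=(1-u)^{-1}\mathbf 1\{u\le1/2\}$. It takes values in $[0,2]$ and is $4$-Lipschitz on each side of $1/2$. Hence $\omega_\Lambda(u)\le2\cdot\mathbf 1\{|u-1/2|\le2/\Lambda\}$ for $\Lambda\ge4$.

### 2.3 Notations

For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ is the Schatten $q$-norm, and $\preceq$ is the order of quadratic forms. For vectors, $\|\cdot\|$ is the norm of $\mathcal H$. Eigenvalues are counted with multiplicity. The constants $c,C>0$ may vary between lines, but they do not depend on $n$, $\lambda$ or $\Lambda$. Sequences $\lambda=\lambda(n)$ are deterministic.

## 3. Main results

### 3.1 More assumptions

**Assumption 3 (Noise).** $\mathbb E[(y-f^*(x))^2\mid x]=\sigma^2>0$ almost surely.

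**Assumption 4 (Source).** There is an $\alpha\in[1/\beta,1]$ with $\|\ell_\lambda\|_{L^\infty}=O(\lambda^{-\alpha})$, and $f^*\in[\mathcal H]^s$ for some $s>1-\frac1{\alpha\beta}$.

If $p=\infty$, we can take $\alpha=1/\beta$, so *any* $s>0$ is allowed. In general we can take $\alpha=1$, so $s>1-1/\beta$ always suffices.

Put $f_\lambda^*=\varphi_\lambda(T)S^*f^*$. The deterministic curve is $\mathcal E_n(\lambda)=\mathcal R_\varphi^2+\frac{\sigma^2}n\mathcal N_{2,\varphi}$, where
$$
\mathcal R_\varphi^2=\mathcal R^2_\varphi(\lambda;f^*)=\|f^*-f^*_\lambda\|_{L^2}^2,\qquad\mathcal N_{2,\varphi}=\mathcal N_{2,\varphi}(\lambda)=\sum_j\big(\lambda_j\varphi_\lambda(\lambda_j)\big)^2.\tag{4}
$$
Under Assumption 4, $\mathcal R^2_\varphi=\sum_j\psi_\lambda(\lambda_j)^2f_j^2$. We write $\mathcal R_{\rm KR}$ for $\mathcal R_\varphi$ when the filter is KRR.

The last assumption matters only for non-Lipschitz filters. The signal and noise located where the filter fails to be $\Lambda$-Lipschitz are measured by
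$$
\mathcal D_\Lambda=\sum_j\omega_\Lambda(u_j)^2\Big[(1-u_j)f_j^2+\frac{\sigma^2}n(1-u_j)^2\Big].
$$

**Assumption 5 (Negligible jumps).** Along $\lambda=\lambda(n)$, we have $\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\mathcal D_\Lambda/\mathcal E_n=0$.

Every Lipschitz filter satisfies this, because $\mathcal D_\Lambda=0$ for large $\Lambda$.

**Example 3.1 (Spectral cut-off).** By Example 2.5, Assumption 5 holds for cut-off if
$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{\mathcal E_n}\sum_{j:|\lambda_j-\lambda|\le\varepsilon\lambda}\Big(f_j^2+\frac{\sigma^2}n\Big)=0 .\tag{5}
$$
For instance, (5) holds for every sequence $\lambda\to0$ if $\lambda_j\sim cj^{-\beta}$ and $f_j^2\asymp j^{-a}$ with $a>1$. Indeed, the sum then has at most $(C\varepsilon+o(1))\lambda^{-1/\beta}$ terms, each of order $\lambda^{a/\beta}+n^{-1}$, while $\mathcal E_n\ge c\lambda^{-1/\beta}(\lambda^{a/\beta}+n^{-1})$. No eigenvalue gap is needed.

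### 3.2 Main theorem

**Theorem 3.1.** *Let Assumptions 1, 2 and 3 hold, let $\varphi$ be a filter, and let $\lambda=\lambda(n)\to0$.*

*(i) Suppose that $n^\beta\lambda\to\infty$, that $p>\beta$, and that Assumptions 4 and 5 hold. Then*
$$
\mathbb E\Big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\Big|\,X\Big]=(1+o_{\mathbb P}(1))\,\mathcal E_n(\lambda).
$$
*If $\mathbb E[(y-f^*(x))^4|x]$ is bounded, then also $\|\hat f_\lambda-f^*\|_{L^2}^2=(1+o_{\mathbb P}(1))\mathcal E_n(\lambda)$.*

*(ii) Suppose that $\lambda=O(n^{-\beta})$. Then there is a $c>0$ such that*
$$
\mathbb P\Big\{\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\,\big|\,X\big]\ge c\sigma^2\Big\}\to1 .
$$
*This also holds for the minimum-norm interpolator, given by $\varphi_0(z)=z^{-1}\mathbf 1\{z>0\}$.*

By Examples 2.1 and 2.3, the hypotheses of the main theorem of [14] imply ours with $p=\infty$. The proof also yields a finite-sample bound for arbitrary kernels and regression functions. Put
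$$
\delta=\delta(n,\lambda)=\max(1,\|\ell_\lambda\|_{L^\infty})/n .
$$

**Theorem 3.2.** *Let Assumption 3 hold and let $\varphi$ be a filter. For every $n$ and $\lambda\in(0,1)$ there is an event $G_\lambda$, depending only on $X$, with $\mathbb P(G_\lambda^c)\le\mathcal N_1/(e^{1/(64\delta)}-1)$ and the following property. For all $\Lambda\ge1$,*
$$
\begin{aligned}
&\mathbb E\Big[\mathbf 1_{G_\lambda}\Big(\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2}^2\big|X\big]^{1/2}-\mathcal E_n^{1/2}\Big)^2\Big]\\
&\qquad\le C\mathcal D_\Lambda+C(E+\Lambda)^2\,\delta\Big(\ln^2(e+\mathcal N_1)\,\mathcal R_{\rm KR}^2+\frac{\sigma^2}n(1+\mathcal N_2)\Big),
\end{aligned}\tag{6}
$$
*where $C$ is an absolute constant.*

### 3.3 Discussion

**Sharpness.** The following proposition is proved in Appendix B.4.

**Proposition 3.3.** *Let Assumption 3 hold.*

*(a) Let Assumptions 1, 2 and 4 hold with $p=\infty$ and $\beta\ne2$. Then there are arbitrarily large constants $t$ such that (1) fails for KRR with $\lambda=tn^{-\beta}$.*

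*(b) For every $\beta>1$ there are $k$ and $\mu$ satisfying Assumptions 1 and 2 with $p=\beta$ such that (1) fails for KRR with $\lambda=n^{-\beta}\sqrt{\ln n}$, for every $f^*\in\mathcal H$.*

*(c) For spectral cut-off, (1) can fail when Assumptions 1, 2 and 4 hold with $\beta=2$ and $p=\infty$, and $\lambda\asymp n^{-1/2}$.*

**Interpolating regime.** The two parts of Theorem 3.1 meet at the scale $n^{-\beta}$. Let Assumptions 1–4 hold with $p>\beta$, let the filter be Lipschitz, and let $\lambda\to0$. Then the conditional error tends to zero in probability *if and only if* $n^\beta\lambda\to\infty$. For necessity, apply part (ii) along a subsequence.

**Beyond power-law decay.** Suppose that $\ell_\lambda\le C\mathcal N_1$ and $\mathcal N_1=O(\#\{j:\lambda_j\ge\lambda\})$. The second condition holds, for example, for exponential decay. Let the filter be Lipschitz and let $f^*\in[\mathcal H]^s$ with $s>0$. Then (1) holds whenever $\lambda\to0$ and $\mathcal N_1\ln(e+\mathcal N_1)=o(n)$.

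Indeed, (3) gives $\mathcal N_{2,\varphi}\ge\frac14\#\{j:\lambda_j\ge2F\lambda\}\ge c\mathcal N_1(2F\lambda)\ge c\mathcal N_1(\lambda)$, so $\mathcal E_n\ge c\delta$. Also $\mathcal N_1\le1/\lambda$ and $\mathcal R^2_{\rm KR}=O(\lambda^{\min(s,2)})$. Hence the right side of (6) is $o(\mathcal E_n)$, and $\mathbb P(G_\lambda)\to1$.

**Kernels with only an embedding index.** The conclusion of [14] predicts that, for embedding index $\alpha_0$, (1) should hold without regularity when $\lambda=\Omega(n^{-\theta})$ and $\theta<1/\alpha_0$. Theorem 3.2 confirms this for Lipschitz filters, under Assumption 1 and the source condition of [14].

In that setting $\|\ell_\lambda\|_{L^\infty}=O(\lambda^{-\alpha})$ for all $\alpha>\alpha_0$. So $\delta=O(\lambda^c)$ for some $c>0$, and $\mathbb P(G_\lambda)\to1$. If the source exponent satisfies $s>1$, then $\delta\mathcal R_{\rm KR}^2=O(1/n)$. If $s\le1$, their condition gives $\mathcal R_{\rm KR}^2=O(\lambda^{s-c/2})$ and $\mathcal R^2_\varphi=\Omega(\lambda^s)$. In both cases the right side of (6) is $o(\mathcal E_n)$.

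**The commutator argument.** The proof in [14] compares $\varphi_\lambda(T_X)$ with $\varphi_\lambda(T)$ by a contour integral and concentration in operator norm. The integral requires analyticity, and the concentration costs a logarithm.

We use the operator $J=T_{X\lambda}^{1/2}T_\lambda^{-1/2}$ instead. It is an isometry in mean square, and it nearly intertwines the two resolvents. A commutator inequality transfers this property to Lipschitz profiles, and Lipschitz envelopes transfer it to all profiles. To remove the logarithm, we allow some directions to be badly sampled and count them at every dyadic scale.

## 4. Proof

### 4.1 Proof sketch

Let $\tilde f_\lambda=\mathbb E[\hat f_\lambda|X]$. Given $X$, the noise variables are independent and centered. This gives the usual decomposition of the conditional error as $\mathbf{Bias}^2+\mathbf{Var}$, where
$$
\mathbf{Bias}=\|\tilde f_\lambda-f^*\|_{L^2},\qquad
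\mathbf{Var}=\frac{\sigma^2}{n^2}\sum_i\|\varphi_\lambda(T_X)k_{x_i}\|^2_{L^2}=\frac{\sigma^2}n\big\|T_X^{1/2}\varphi_\lambda(T_X)T^{1/2}\big\|_2^2 .\tag{7}
$$
The triangle inequalities in $\mathbb R^2$ and in $L^2$ give
$$
\Big(\sqrt{\mathbf{Bias}^2+\mathbf{Var}}-\sqrt{\mathcal E_n}\Big)^2\le\|\tilde f_\lambda-f^*_\lambda\|_{L^2}^2+\Big(\sqrt{\mathbf{Var}}-\sigma\sqrt{\mathcal N_{2,\varphi}/n}\Big)^2 .\tag{8}
$$
Theorems 4.8 and 4.11 show that both terms on the right are $o_{\mathbb P}(\mathcal E_n)$. This proves the first claim of Theorem 3.1(i); the second claim is deduced in Appendix B.3. Part (ii) follows from Theorem 4.10. Theorem 3.2 follows from (8), Corollary 4.4, and the bounds (18) and (21).

### 4.2 Fundamental controls

**Lemma 4.1.** *Under Assumption 1, as $\lambda\to0$,*
$$\#\{j:\lambda_j\ge\lambda\}\asymp\mathcal N_1\asymp\mathcal N_2\asymp\mathcal N_{2,\varphi}\asymp\lambda^{-1/\beta}.$$
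*In particular, $\mathcal E_n\ge c\lambda^{-1/\beta}/n$.*

*Proof.* The counting estimate is immediate. By (3), $z\varphi_\lambda(z)\ge1/2$ for $z\ge2F\lambda$. Therefore
$$
\tfrac14\#\{j:\lambda_j\ge2F\lambda\}\le\mathcal N_{2,\varphi}\le E^2\mathcal N_2\le E^2\mathcal N_1\le E^2\sum_j\min(1,\lambda_j/\lambda)\le C\lambda^{-1/\beta}.\qquad\square
$$

We use the following operators on $\mathcal H$ throughout:
$$
U=\lambda T_\lambda^{-1},\quad P=I-U,\quad U_X=\lambda T_{X\lambda}^{-1},\quad P_X=I-U_X,
$$
$$
J=T_{X\lambda}^{1/2}T_\lambda^{-1/2},\qquad A=J^*J,\qquad W=(J^*)^{-1}-J .
$$
The spectra of $U$ and $U_X$ lie in $I_\lambda$, and $\varphi_\lambda(T_X)=g(U_X)T_{X\lambda}^{-1}$. Put $\zeta_i=T_\lambda^{-1/2}k_{x_i}$, so that $\|\zeta_i\|^2=\ell_\lambda(x_i)$ and $\mathbb E\,\zeta_i\otimes\zeta_i=P$.

**Lemma 4.2.** *We have $A=U+\frac1n\sum_i\zeta_i\otimes\zeta_i$ and $\mathbb EA=I$. Moreover,*
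$$
U_XJ-JU=WU,\qquad W^*W=A+A^{-1}-2I=(A-I)^2A^{-1}.\tag{9}
$$

*Proof.* The first two claims follow from $A=T_\lambda^{-1/2}T_{X\lambda}T_\lambda^{-1/2}$. Next, $U_XJ=\lambda T_{X\lambda}^{-1/2}T_\lambda^{-1/2}=(J^*)^{-1}U$. Finally, expand $W^*W=(J^{-1}-J^*)((J^*)^{-1}-J)$. $\square$

### 4.3 Concentrations

Let $Z(\lambda)$ be the number of eigenvalues of $A=A(\lambda)$ that are smaller than $1/2$. By the min-max principle, it is the largest dimension of a subspace on which $\langle f,T_{X\lambda}f\rangle<\frac12\langle f,T_\lambda f\rangle$ for all $f\neq0$. This makes sense for every $\lambda>0$. Since $A\succeq U$,
$$
Z(\lambda)\le\#\{j:\lambda_j>\lambda\}.\tag{10}
$$
The next proof adapts that of the intrinsic-dimension Bernstein inequality [19], [22, Chapter 7].

**Lemma 4.3.** *For every $t\ge1$,*
$$
\mathbb EZ(\lambda)\le\frac{\mathcal N_1(\lambda)}{e^{n/(64t)}-1}+4\,\mathbb E\big[\ell_\lambda\mathbf 1\{\ell_\lambda>t\}\big].
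$$

*Proof.* Put $\zeta_i'=\zeta_i\mathbf 1\{\ell_\lambda(x_i)\le t\}$ and $P'=\mathbb E\,\zeta_i'\otimes\zeta_i'\preceq P$. Let $Y_i=(P'-\zeta_i'\otimes\zeta_i')/n$ and $Y=\sum_iY_i$. Then $I-A\preceq Y+(P-P')$.

Write $m(B)$ for the number of eigenvalues of $B$ above $1/4$. The min-max principle gives $Z(\lambda)\le m(Y)+m(P-P')$. The second count satisfies
$$m(P-P')\le4\operatorname{Tr}(P-P')=4\,\mathbb E[\ell_\lambda\mathbf 1\{\ell_\lambda>t\}].$$

To bound $m(Y)$, we use only the following properties:
$$
\mathbb EY_i=0,\quad Y_i\preceq I/n,\quad\mathbb EY_i^2\preceq tP'/n^2,\quad0\preceq P'\preceq I,\quad\operatorname{Tr}P'\le\mathcal N_1 .
$$
They survive compression to a finite-dimensional subspace. Along increasing subspaces with dense union, the compressed counts increase to $m(Y)$. We may therefore assume that the dimension is finite.

Let $\theta=n/(8t)$ and $\tau=n/(64t)$. Since $e^y\le1+y+y^2$ for $y\le1$,
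$$\log\mathbb Ee^{\theta Y_i}\preceq\mathbb Ee^{\theta Y_i}-I\preceq\theta^2tP'/n^2=\tau P'/n.$$
Put $\chi(y)=e^y-1-y\ge0$. Lemma A.1 and $\mathbb EY=0$ yield
$$
\mathbb E\operatorname{Tr}\chi(\theta Y)\le\operatorname{Tr}(e^{\tau P'}-I)\le(e^\tau-1)\mathcal N_1 .
$$
Each eigenvalue of $Y$ above $1/4$ contributes at least $\chi(2\tau)=(e^\tau-1)^2+2\chi(\tau)\ge(e^\tau-1)^2$ to the trace. Hence $\mathbb Em(Y)\le\mathcal N_1/(e^\tau-1)$. $\square$

**Corollary 4.4.** *Let $G_\lambda=\{Z(\lambda)=0\}=\{T_\lambda\preceq2T_{X\lambda}\}$. Then*
$$
\mathbb P(G_\lambda^c)\le\frac{\mathcal N_1}{e^{1/(64\delta)}-1},\qquad\mathbb E[\mathbf 1_{G_\lambda}W^*W]\preceq2\delta P .\tag{11}
$$

*Proof.* For the first bound, take $t=n\delta$ in Lemma 4.3. On $G_\lambda$, (9) gives $W^*W\preceq2(A-I)^2$. Moreover, $\mathbb E(A-I)^2\preceq\frac1n\mathbb E[\ell_\lambda(x_1)\,\zeta_1\otimes\zeta_1]\preceq\delta P$. $\square$

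Near $\lambda=n^{-\beta}$, the probability bound in (11) says nothing. The next proposition controls $W$ without restricting to any event.

**Proposition 4.5.** *Let Assumptions 1 and 2 hold, and suppose that $b=n\lambda^{1/\beta}\ge1$. For each $\kappa\in(0,p-1)$,*
$$
\mathbb EZ(\lambda)\le C_\kappa\lambda^{-1/\beta}b^{-\kappa}.\tag{12}
$$
*If $p>\beta$, there is a $c>0$ such that, for $\lambda\le1$,*
$$
\mathbb E\|W\|_2^2\le C\lambda^{-1/\beta}b^{-c}.\tag{13}
$$
*If $p=\infty$, then (13) holds with $c=1$.*

*Proof.* For (12) we may assume that $p<\infty$. By (10) we may also assume that $\lambda\le1$, so $b\le n$. Put $\eta=1-\kappa/(p-1)\in(0,1)$ and $t=nb^{-\eta}\ge1$. By (2),
$$
\mathbb E[\ell_\lambda\mathbf 1\{\ell_\lambda>t\}]\le M^p\lambda^{-p/\beta}t^{1-p}=M^p\lambda^{-1/\beta}b^{-\kappa}.\tag{14}
$$
Since $(e^{b^\eta/64}-1)^{-1}\le Cb^{-\kappa}$, Lemma 4.3 gives (12).

Now let $p>\beta$ and choose $\kappa\in(\beta-1,p-1)$. The operator $A-I$ is trace class. If $a_i$ are the eigenvalues of $A$, then $\|W\|_2^2=\sum_i(a_i-1)^2/a_i$.

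*Small eigenvalues.* Suppose that $\langle f,T_{X\lambda}f\rangle<2^{-m-1}\langle f,T_\lambda f\rangle$, and put $\nu=2^m\lambda$. Since $T_{X\nu}\preceq2^mT_{X\lambda}$ and $T_\lambda\preceq T_\nu$, we get $\langle f,T_{X\nu}f\rangle<\frac12\langle f,T_\nu f\rangle$. Therefore $\#\{i:a_i<2^{-m-1}\}\le Z(2^m\lambda)$. Grouping the eigenvalues dyadically gives
$$
\sum_{a_i<1/2}\frac{(a_i-1)^2}{a_i}\le\sum_{a_i<1/2}\frac1{a_i}\le\sum_{m\ge0}2^{m+2}Z(2^m\lambda).\tag{15}
$$
By (12), the expectation is at most $C\lambda^{-1/\beta}b^{-\kappa}\sum_m2^{m(1-(1+\kappa)/\beta)}$. The series converges because $1+\kappa>\beta$.

*Other eigenvalues.* For $a\ge1/2$ we have $(a-1)^2/a\le2\min(|a-1|^2,|a-1|)$. Write $A-I=-Y+Y'$, where $Y$ is as in Lemma 4.3 and $Y'$ is the centered average of the operators $\zeta_i\otimes\zeta_i\mathbf 1\{\ell_\lambda(x_i)>t\}$.

For real $y,y'$ we have $\min(|y+y'|^2,|y+y'|)\le4y^2+2|y'|$. Apply this to the diagonal entries of $-Y$ and $Y'$ in an eigenbasis of $A$. We obtain
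$$
\mathbb E\sum_{a_i\ge1/2}\frac{(a_i-1)^2}{a_i}\le8\,\mathbb E\|Y\|_2^2+4\,\mathbb E\|Y'\|_1\le\frac{8t\mathcal N_1}n+8\,\mathbb E[\ell_\lambda\mathbf 1\{\ell_\lambda>t\}].
$$
For $p<\infty$, the choice $t=nb^{-\eta}$ and (14) give (13) with $c=\min(\eta,\kappa)$. For $p=\infty$, take $t=M\lambda^{-1/\beta}$ and $\kappa=\beta$. $\square$

### 4.4 Lipschitz functional calculus

We use the following theorem of Potapov and Sukochev [21], with the constant found by Caspers, Montgomery-Smith, Potapov and Sukochev [5]. The elementary Hilbert–Schmidt version has been used in learning theory before; see, for example, [8].

**Proposition 4.6 ([5]).** *There is an absolute constant $C_0$ with the following property. Let $B_1,B_2$ be bounded self-adjoint operators on Hilbert spaces $H_1,H_2$. Let $V:H_2\to H_1$ be bounded, and let $h:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz. Then, for $2\le q<\infty$,*
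$$
\|h(B_1)V-Vh(B_2)\|_q\le C_0\,q\Lambda\,\|B_1V-VB_2\|_q .
$$

The theorem in [5] is stated for one self-adjoint operator, with a constant of order $q^2/(q-1)$. The form above follows by complexifying and applying it to $B_1\oplus B_2$ and $\left(\begin{smallmatrix}0&V\\0&0\end{smallmatrix}\right)$.

For an operator $V$ on $\mathcal H$, write $[h]_V=h(U_X)V-Vh(U)$. The classical Lipschitz envelopes [18] reduce a general profile to two Lipschitz functions.

**Lemma 4.7.** *There are deterministic $\Lambda$-Lipschitz functions $h_0,h_1$ on $\mathbb R$ with $|g-h_0|\le h_1\le\omega_\Lambda$ on $I_\lambda$. For every bounded $V$ and every $v\in\mathcal H$,*
$$
\|[g]_Vv\|\le\|[h_0]_Vv\|+\|[h_1]_Vv\|+\|Vh_1(U)v\|+\|V(g-h_0)(U)v\|.\tag{16}
$$

*Proof.* Define
$$g^+(u)=\sup_{u'\in I_\lambda}(g(u')-\Lambda|u-u'|),\qquad g^-(u)=\inf_{u'\in I_\lambda}(g(u')+\Lambda|u-u'|).$$
Both are $\Lambda$-Lipschitz, and $g-\omega_\Lambda\le g^-\le g\le g^+\le g+\omega_\Lambda$ on $I_\lambda$. Take $h_0=(g^++g^-)/2$ and $h_1=(g^+-g^-)/2$.

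We have $[g]_V=[h_0]_V+(g-h_0)(U_X)V-V(g-h_0)(U)$. By the spectral theorem, the middle term satisfies
$$\|(g-h_0)(U_X)Vv\|\le\|h_1(U_X)Vv\|\le\|[h_1]_Vv\|+\|Vh_1(U)v\|.\qquad\square$$

### 4.5 The variance term

Define
$$
\hat{\mathcal N}=\frac1n\sum_{i=1}^n\sum_j\big(\lambda_j\varphi_\lambda(\lambda_j)\big)^2e_j(x_i)^2 .
$$
This is an average of $n$ i.i.d. nonnegative terms. The $i$-th term has mean $\mathcal N_{2,\varphi}$ and is at most $E^2\ell_\lambda(x_i)$.

**Theorem 4.8.** *Let Assumptions 1, 2, 3 and 5 hold with $p>\beta$. If $\lambda\to0$ and $n^\beta\lambda\to\infty$, then*
$$\Big(\sqrt{\mathbf{Var}}-\sigma\sqrt{\mathcal N_{2,\varphi}/n}\Big)^2=o_{\mathbb P}(\mathcal E_n).$$

*Proof.* Lemma 4.9 below, (13) and Lemma 4.1 give
$$
\mathbb E\Big(\sqrt{\mathbf{Var}}-\sigma\sqrt{\hat{\mathcal N}/n}\Big)^2\le C\Lambda^2b^{-c}\mathcal E_n+8\mathcal D_\Lambda,\qquad b=n\lambda^{1/\beta}\to\infty .
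$$
Since $\mathcal D_\Lambda$ is nonincreasing in $\Lambda$, Assumption 5 implies that $\mathcal D_{\Lambda(n)}=o(\mathcal E_n)$ for every sequence $\Lambda(n)\to\infty$. With $\Lambda=b^{c/4}$, the right side is therefore $o(\mathcal E_n)$.

Finally, (2) and Lemma A.2 give $(\hat{\mathcal N}^{1/2}-\mathcal N_{2,\varphi}^{1/2})^2\le|\hat{\mathcal N}-\mathcal N_{2,\varphi}|=o_{\mathbb P}(\lambda^{-1/\beta})$. $\square$

**Lemma 4.9.** *Let Assumption 3 hold and put $Q=P_X^{1/2}JP^{1/2}$. Then $\frac{\sigma^2}n\mathbb E\|Q\omega_\Lambda(U)\|_2^2\le\mathcal D_\Lambda$. With an absolute constant $C$,*
$$
\Big|\sigma^{-1}\sqrt{n\mathbf{Var}}-\hat{\mathcal N}^{1/2}\Big|\le C(E+\Lambda)\|WP^{1/2}\|_2+2\|Q\omega_\Lambda(U)\|_2,\tag{17}
$$
$$
\mathbb E\Big[\mathbf 1_{G_\lambda}\Big(\sqrt{\mathbf{Var}}-\sigma\sqrt{\mathcal N_{2,\varphi}/n}\Big)^2\Big]\le C\mathcal D_\Lambda+C(E+\Lambda)^2\delta\,\frac{\sigma^2}n(1+\mathcal N_2).\tag{18}
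$$

*Proof.* Since $Q=T_X^{1/2}T_\lambda^{-1}T^{1/2}$, we have
$$\|Qv_j\|^2=(1-u_j)^2\,\frac1n\sum_ie_j(x_i)^2.$$
This proves the first claim. It also shows that $\|Qg(U)\|_2^2=\hat{\mathcal N}$, because $(1-u_j)g(u_j)=\lambda_j\varphi_\lambda(\lambda_j)$.

The operator in (7) can be written as
$$
T_X^{1/2}\varphi_\lambda(T_X)T^{1/2}=g(U_X)P_X^{1/2}(J^*)^{-1}P^{1/2}=Qg(U)+[g]_Q+g(U_X)P_X^{1/2}WP^{1/2}.\tag{19}
$$
The last term has Hilbert–Schmidt norm at most $E\|WP^{1/2}\|_2$.

By (9), $U_XQ-QU=P_X^{1/2}WP^{1/2}U$. Proposition 4.6 with $q=2$ gives $\|[h_l]_Q\|_2\le2C_0\Lambda\|WP^{1/2}\|_2$ for $l=0,1$. Now apply (16) with $V=Q$ to each eigenvector $v_j$ of $U$, and take the $\ell^2$ norm in $j$. This yields
$$
\|[g]_Q\|_2\le4C_0\Lambda\|WP^{1/2}\|_2+2\|Q\omega_\Lambda(U)\|_2,
$$
which proves (17).

For (18), note that (11) gives $\mathbb E[\mathbf 1_{G_\lambda}\|WP^{1/2}\|_2^2]\le2\delta\operatorname{Tr}P^2=2\delta\mathcal N_2$. Moreover, if $\mathcal N_{2,\varphi}>0$,
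$$\mathbb E\big(\hat{\mathcal N}^{1/2}-\mathcal N_{2,\varphi}^{1/2}\big)^2\le\mathbb E(\hat{\mathcal N}-\mathcal N_{2,\varphi})^2/\mathcal N_{2,\varphi}\le E^2\delta.$$
If $\mathcal N_{2,\varphi}=0$, the left side vanishes. $\square$

**Theorem 4.10.** *Let Assumptions 1, 2 and 3 hold, and let $K>0$. There is a $c>0$ such that, with probability tending to one, $\mathbf{Var}\ge c\sigma^2$ for all $0\le\lambda\le Kn^{-\beta}$ simultaneously.*

*Proof.* We first show that $T_X$ has at least $cn$ eigenvalues above the level $\nu=(b/n)^\beta$, where $b\ge1$ is a large constant.

By Assumption 1 there is a $c_1>0$, independent of $b$, with $\#\{j:\lambda_j\ge3\nu\}\ge4c_1n/b$ for large $n$. By (12), we can fix $b$ so that $b^\beta\ge2FK$ and $\mathbb EZ(\nu)\le c_1n/b$.

Adding a positive rank-one operator lowers the number of eigenvalues below $1/2$ by zero or one. So replacing one sample point changes $Z(\nu)$ by at most one. By the Efron–Stein inequality, the variance of $Z(\nu)$ is at most $n/2$. Hence $Z(\nu)\le2c_1n/b$ with probability tending to one.

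The inequality $\langle f,T_{X\nu}f\rangle\ge\frac12\langle f,T_\nu f\rangle$ holds on a subspace of codimension $Z(\nu)$. On its intersection with $\operatorname{span}\{v_j:\lambda_j\ge3\nu\}$, it gives $\langle f,T_Xf\rangle\ge\nu\|f\|^2$. Thus $T_X$ has $m=\lceil2c_1n/b\rceil$ orthonormal eigenvectors $\hat v_i$ with eigenvalues $\hat\lambda_i\ge\nu\ge2F\lambda$. For these, $\hat\lambda_i\varphi_\lambda(\hat\lambda_i)\ge1/2$. By (7),
$$
\mathbf{Var}\ge\frac{\sigma^2}{4n}\Sigma,\qquad\text{where}\quad\Sigma=\sum_{i\le m}\frac{\langle\hat v_i,T\hat v_i\rangle}{\hat\lambda_i}.
$$

It remains to bound $\Sigma$ from below. Fix $\tau\in(0,1)$. We have $1\le\langle\hat v_i,T_{\tau\nu}\hat v_i\rangle\langle\hat v_i,T_{\tau\nu}^{-1}\hat v_i\rangle$. The Cauchy–Schwarz inequality then gives
$$
m^2\le\sum_{i\le m}\frac{\langle\hat v_i,T_{\tau\nu}\hat v_i\rangle}{\hat\lambda_i}\cdot\sum_{i\le m}\hat\lambda_i\langle\hat v_i,T_{\tau\nu}^{-1}\hat v_i\rangle\le(\Sigma+m\tau)\operatorname{Tr}(T_XT_{\tau\nu}^{-1}).
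$$
The trace equals $\frac1n\sum_{i\le n}\ell_{\tau\nu}(x_i)$. By (2) and Lemma A.2, it is at most $2M(\tau\nu)^{-1/\beta}\le(M/c_1)\tau^{-1/\beta}m$ with probability tending to one. Therefore
$$\Sigma\ge m\,\big(c_1\tau^{1/\beta}/M-\tau\big).$$
Since $\beta>1$, the last factor is positive for small $\tau$. $\square$

### 4.6 The bias term

Let $\bar f=T_\lambda^{-1}S^*f^*=\sum_j(1-u_j)f_je_j$ and $r=f^*-\bar f$. Then $\|r\|_{L^2}=\mathcal R_{\rm KR}$ and $S^*r=\lambda\bar f$. If $f^*\in[\mathcal H]^s$ with $0<s\le1$, then
$$
\mathcal R^2_{\rm KR}+\lambda\|\bar f\|^2=\sum_ju_jf_j^2\le C\lambda^s .\tag{20}
$$

**Theorem 4.11.** *Let Assumptions 1, 3, 4 and 5 hold, and let $n^{-\beta}\le\lambda\to0$. Then $\|\tilde f_\lambda-f^*_\lambda\|_{L^2}^2=o_{\mathbb P}(\mathcal E_n)$.*

*Proof.* We may assume that $s\le1$. Since $\alpha\le1$, Assumption 4 gives $s>(\alpha-1/\beta)/\alpha\ge\alpha-1/\beta$.

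Put $\lambda_*=(n^{-1}\ln^2n)^{1/\alpha}$. For $\nu\in[\lambda_*,1)$ we have $\mathcal N_1(\nu)/n\le\delta(n,\nu)\le C/\ln^2n$. So (11) gives $\mathbb P(G_\nu)\to1$ uniformly in such $\nu$. We split the sequence $\lambda(n)$ into two subsequences.

*Case 1: $\lambda\ge\lambda_*$.* By (21) below, (20) and Lemma 4.1,
$$
\mathbb E\big[\mathbf 1_{G_\lambda}\|\tilde f_\lambda-f^*_\lambda\|^2_{L^2}\big]\le C\mathcal D_\Lambda+C\Lambda^2\varepsilon_n\mathcal E_n,\qquad\varepsilon_n=\lambda^{s-\alpha+1/\beta}\ln^2(1/\lambda)\to0 .
$$
With $\Lambda=\varepsilon_n^{-1/4}\to\infty$, Assumption 5 shows that this is $o(\mathcal E_n)$.

*Case 2: $n^{-\beta}\le\lambda<\lambda_*$.* On $G_{\lambda_*}$,
$$T\preceq T_{\lambda_*}\preceq2T_{X\lambda_*}\preceq2(\lambda_*/\lambda)T_{X\lambda}.$$
By (22) below, (20) and Lemma 4.1,
$$
\mathbb E\big[\mathbf 1_{G_{\lambda_*}}\|\tilde f_\lambda-f^*_\lambda\|^2_{L^2}\big]\le C\lambda_*\lambda^{s-1}\le C\,n\lambda_*\lambda^{s-1+1/\beta}\,\mathcal E_n .
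$$
The factor $n\lambda_*\lambda^{s-1+1/\beta}$ is monotone in $\lambda$, so it suffices to check the two endpoints. Up to powers of $\ln n$, it equals $n^{1-(s+1/\beta)/\alpha}$ at $\lambda=\lambda_*$ and $n^{\beta(1-s)-1/\alpha}$ at $\lambda=n^{-\beta}$. Both exponents are negative. $\square$

**Lemma 4.12.** *For every $f^*\in L^2$ and $\Lambda\ge1$,*
$$
\mathbb E\big[\mathbf 1_{G_\lambda}\|\tilde f_\lambda-f_\lambda^*\|_{L^2}^2\big]\le C\mathcal D_\Lambda+C(E+\Lambda)^2\delta\ln^2(e+\mathcal N_1)\,\mathcal R_{\rm KR}^2,\tag{21}
$$
$$
\mathbb E\big\|T_{X\lambda}^{1/2}(\tilde f_\lambda-f_\lambda^*)\big\|^2\le C(E+F)^2\big(\mathcal R_{\rm KR}^2+\lambda\|\bar f\|^2\big),\tag{22}
$$
*where $C$ is an absolute constant.*

*Proof.* Let $\xi=\frac1n\sum_ir(x_i)k_{x_i}-\lambda\bar f$, which has mean zero. Then $\frac1n\sum_if^*(x_i)k_{x_i}=T_{X\lambda}\bar f+\xi$. Hence $\tilde f_\lambda=g(U_X)(\bar f+T_{X\lambda}^{-1}\xi)$, while $f^*_\lambda=g(U)\bar f$. Put
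$$v=T_\lambda^{1/2}\bar f=\sum_j(1-u_j)^{1/2}f_jv_j.$$
Then $\|Uv\|\le\mathcal R_{\rm KR}$, $\|\omega_\Lambda(U)v\|^2\le\mathcal D_\Lambda$, and
$$
T_{X\lambda}^{1/2}(\tilde f_\lambda-f^*_\lambda)=g(U_X)T_{X\lambda}^{-1/2}\xi+[g]_Jv .\tag{23}
$$
Since $\mathbb EA=I$, we also have $\mathbb E\|Jw\|^2=\|w\|^2$ for every deterministic $w\in\mathcal H$.

*Proof of (21).* On $G_\lambda$, the quantity $\|\tilde f_\lambda-f^*_\lambda\|^2_{L^2}$ is at most twice the squared norm of (23). For the first term of (23), we have $\|g(U_X)\|\le E$ and
$$
\mathbb E\big[\mathbf 1_{G_\lambda}\|T_{X\lambda}^{-1/2}\xi\|^2\big]\le2\,\mathbb E\|T_\lambda^{-1/2}\xi\|^2\le\frac2n\mathbb E[r^2\ell_\lambda]\le2\delta\mathcal R_{\rm KR}^2 .
$$

For the second term, we regard random vectors as elements of the Hilbert space $\mathcal K=L^2(G_\lambda,\mathbb P;\mathcal H)$. Define $\mathsf J,\mathsf W:\mathcal H\to\mathcal K$ by $\mathsf Jw=Jw$ and $\mathsf Ww=Ww$. Let $\mathsf U$ be multiplication by $U_X$ on $\mathcal K$. It is bounded and self-adjoint. By polynomial approximation, $h(\mathsf U)$ is multiplication by $h(U_X)$ for every continuous $h$.

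By (11), $\mathsf W^*\mathsf W\preceq2\delta P$. Thus $\|\mathsf W\|^2\le2\delta$ and $\|\mathsf W\|_2^2\le2\delta\mathcal N_1$. For $q=2\ln(e+\mathcal N_1)\ge2$, it follows that
$$
\|\mathsf W\|_q\le\sqrt{2\delta}\,\mathcal N_1^{1/q}\le\sqrt{2e\delta}.
$$
The operator $V=\mathsf JU^{-1}$ is bounded, and (9) says that $\mathsf UV-VU=\mathsf W$. For $l=0,1$, Proposition 4.6 now gives
$$
\big\|[h_l]_Jv\big\|_{\mathcal K}=\big\|(h_l(\mathsf U)V-Vh_l(U))Uv\big\|_{\mathcal K}\le C_0q\Lambda\sqrt{2e\delta}\;\mathcal R_{\rm KR}.
$$
Finally, apply (16) to the operator $J$ and take $L^2$ norms over $G_\lambda$. Each of the last two terms of (16) contributes at most $\|\omega_\Lambda(U)v\|\le\mathcal D_\Lambda^{1/2}$. This proves (21).

*Proof of (22).* For a unit vector $w$, the function $T_{X\lambda}^{-1/2}w$ has empirical mean square $\langle w,P_Xw\rangle\le1$. The Cauchy–Schwarz inequality therefore gives
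$$
\|T_{X\lambda}^{-1/2}\xi\|\le\Big(\frac1n\sum_ir(x_i)^2\Big)^{1/2}+\sqrt\lambda\,\|\bar f\| .
$$
Next, $g(u)-1=\lambda\varphi_\lambda(z)-\psi_\lambda(z)$ and $|\psi_\lambda|\le1+E$. So (3) implies $|g(u)-1|\le(2E+F+1)u$. We have
$$[g]_Jv=(g-1)(U_X)Jv-J(g-1)(U)v.$$
For the first term, use $\|U_XJv\|=\lambda\|T_{X\lambda}^{-1/2}\bar f\|\le\sqrt\lambda\|\bar f\|$. The second term has mean square at most $(2E+F+1)^2\|Uv\|^2$. Inserting these bounds in (23) proves (22). $\square$

## 5. Conclusion

The exact error curve (1) does not require an analytic filter or uniformly bounded leverage. It holds whenever the effective dimension is $o(n)$, provided that the leverage function has a moment of order above $\beta$ and the source and jump conditions are met. Once the effective dimension is of order $n$, the estimator is inconsistent.

Three questions remain open. We do not determine the curve at $\lambda\asymp n^{-\beta}$, where Proposition 3.3(a) shows that a correction is needed. For finite $p$, we do not know whether the exponent in Assumption 4 is optimal. Finally, Assumption 5 cannot be dropped, but we do not claim that it is necessary along every sequence $\lambda(n)$.

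## Appendix A. Auxiliary results

**Lemma A.1 ([22, Lemma 3.5.1]).** *For independent bounded random self-adjoint matrices $B_i$,*
$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iB_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{B_i}\Big).$$

We use this together with the standard fact that $\operatorname{Tr}\exp$ is increasing for $\preceq$.

**Lemma A.2.** *For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be i.i.d. Suppose that $\sup_n\mathbb E|\xi_{n1}|^p<\infty$ for some $p\in(1,\infty)$. Then $\frac1n\sum_i\xi_{ni}-\mathbb E\xi_{n1}\to0$ in $L^1$.*

*Proof.* Truncation at level $t$ bounds the $L^1$ norm by $t/\sqrt n+Ct^{1-p}$. Take $t=n^{1/4}$. $\square$

## Appendix B. Omitted proofs

### B.1 $p$-regular RKHS: Example 2.2

We use the variational formula
$$
\ell_\lambda(x)=\sup_{0\ne f\in\mathcal H}\frac{f(x)^2}{\|f\|_{L^2}^2+\lambda\|f\|^2}.
$$
Let $C_1\ge1$ be the constant in the Hölder bound. For $w\le1$, partition $\mathcal X$ into at most $Cw^{-d}$ cells of diameter at most $w$. If $x$ lies in a cell $B$ with $\mu(B)>0$, averaging over $B$ gives
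$$|f(x)|\le\mu(B)^{-1/2}\|f\|_{L^2}+(C_1w^\gamma)^{1/2}\|f\|.$$
Hence $\ell_\lambda(x)\le\mu(B)^{-1}+C_1w^\gamma/\lambda$.

For $0<t\le1/\lambda$, choose $w$ so that $C_1w^\gamma=\lambda t/2$. Then $\ell_\lambda>t$ only on cells of mass less than $2/t$. Therefore
$$
\mu\{\ell_\lambda>t\}\le Cw^{-d}/t\le C(\lambda^{1/\beta}t)^{-(1+d/\gamma)},\qquad\beta=1+\gamma/d .
$$
For $t>1/\lambda$ the left side vanishes. Integrating this tail bound gives (2) for $p<1+d/\gamma$. It follows that $\#\{j:\lambda_j\ge\lambda\}\le2\mathcal N_1\le C\lambda^{-1/\beta}$, that is, $\lambda_j\le Cj^{-\beta}$.

The RKHS of the Laplace kernel consists of restrictions of functions in the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$. Take a ball on which the density is bounded below, and place in it $j$ disjoint translates of a smooth bump of width $w\asymp j^{-1/d}$. On their span, $\|f\|^2\le Cw^{-(d+1)}\|f\|_{L^2}^2$. The min-max principle gives $\lambda_j\ge cj^{-(d+1)/d}$.

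Suppose finally that the density is continuous and vanishes at a point $x_0$ of its support. A bump $f$ of width $w$ that equals one near $x_0$ has $\|f\|_{L^2}^2=o(w^d)$ and $\|f\|^2\le C/w$. Taking $w=K\lambda^{1/(d+1)}$ gives $\liminf_{\lambda\to0}\lambda^{1/\beta}\|\ell_\lambda\|_{L^\infty}\ge K/C$ for every $K$. So the RKHS is not regular. $\square$

### B.2 Analytic filter functions: Example 2.3

The assumption in [14] is that $\varphi_\lambda$ extends analytically to a neighborhood of
$$
D_\lambda=\{w:\operatorname{Re}w\le1,\ |\operatorname{Im}w|\le\operatorname{Re}w+\lambda/2\}\cup\{w:\operatorname{Re}w\ge1,\ |w-1|\le1+\lambda/2\},
$$
with $|(w+\lambda)\varphi_\lambda(w)|\le\tilde E$ and $|(w+\lambda)\psi_\lambda(w)|\le\tilde F\lambda$ on $D_\lambda$.

For $z\in[0,1]$, the disc of radius $(z+\lambda)/4$ around $z$ lies in $D_\lambda$. On this disc, the function $(w+\lambda)\varphi_\lambda(w)-1=\lambda\varphi_\lambda(w)-\psi_\lambda(w)$ has modulus at most $\frac43(\tilde E+\tilde F)\lambda/(z+\lambda)$. By Cauchy's estimate, its derivative at $z$ has modulus at most $6(\tilde E+\tilde F)\lambda/(z+\lambda)^2$. Since $|du/dz|=\lambda/(z+\lambda)^2$, we get $|g'|\le6(\tilde E+\tilde F)$. $\square$

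### B.3 The realized error in Theorem 3.1(i)

Write $\hat f_\lambda-f^*=\tilde f_\lambda-f^*+\sum_i\epsilon_iw_i$, where $\epsilon_i=y_i-f^*(x_i)$ and $w_i=n^{-1}\varphi_\lambda(T_X)k_{x_i}$. Let $\Gamma$ be the Gram matrix of the $w_i$ in $L^2$. Then $\sigma^2\operatorname{Tr}\Gamma=\mathbf{Var}$. By (19), (9) and (13),
$$
\|\Gamma\|=\frac1n\|T_X^{1/2}\varphi_\lambda(T_X)T^{1/2}\|^2\le\frac{E^2}n\|A^{-1}\|\le\frac{E^2}n\big(2+\|W\|_2^2\big)=o_{\mathbb P}(\mathcal E_n).
$$
Expand the squared error and condition on $X$. The term linear in $\epsilon$ has variance at most $4\sigma^2\|\Gamma\|\mathbf{Bias}^2$. By the fourth moment bound, the quadratic term has variance at most $C\operatorname{Tr}\Gamma^2\le C\|\Gamma\|\operatorname{Tr}\Gamma$. Both variances are $o_{\mathbb P}(\mathcal E_n^2)$, so the conditional Chebyshev inequality proves the claim. $\square$

### B.4 Proof of Proposition 3.3

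**(a) The range of $\lambda$.** Suppose that (1) holds for $\lambda=tn^{-\beta}$ for every $t\ge t_0$. We may assume that $t_0\ge(2M)^\beta$, so that $\delta\le1/2$ for large $n$. Theorem 4.11 and (20) give $\mathbf{Bias}=o_{\mathbb P}(1)$ and $\mathcal R_{\rm KR}\to0$. Hence $\mathbf{Var}-\sigma^2\mathcal N_2/n\to0$ in probability.

We first pass to expectations. For KRR, (15) gives
$$
\frac{n\mathbf{Var}}{\sigma^2}\le\operatorname{Tr}(TT_{X\lambda}^{-1})=\operatorname{Tr}(PA^{-1})\le2\mathcal N_1+\sum_{m\ge0}2^{m+2}Z(2^m\lambda).
$$
By (10), and (12) with $\kappa=2\beta$, we have $(\mathbb EZ(2^m\lambda)^2)^{1/2}\le Cn2^{-m(1+1/\beta)}$. So $\mathbb E\mathbf{Var}^2$ is bounded uniformly in $n$ and $t$. Therefore $\mathbb E\mathbf{Var}-\sigma^2\mathcal N_2/n$ is uniformly bounded and tends to zero for each $t\ge t_0$.

Define
$$
H_n(t)=\frac tn\Big(\mathbb E\operatorname{Tr}(TT_{X\lambda}^{-1})-\mathcal N_1(\lambda)\Big),\qquad\lambda=tn^{-\beta}.
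$$
Since $\frac{d}{d\lambda}\frac{\lambda}{z+\lambda}=\frac z{(z+\lambda)^2}$, we have $H_n'(t)=\mathbb E\mathbf{Var}/\sigma^2-\mathcal N_2/n$. Dominated convergence gives
$$
H_n(t)-H_n(t_0)\to0\qquad\text{for every }t\ge t_0.\tag{24}
$$

We now estimate $H_n$ directly. By (9) and $\mathbb EA=I$, we have $H_n(t)=\frac tn\mathbb E\operatorname{Tr}(PW^*W)$. Thus (13) with $c=1$ gives $H_n(t)\le Ct^{1-2/\beta}$.

For a lower bound, put $B=\zeta_1\otimes\zeta_1-P$. Since $A^{-1}\succeq2I-A$ and $B^3\preceq n\delta B^2$,
$$
\mathbb EW^*W\succeq\mathbb E(A-I)^2-\mathbb E(A-I)^3=\frac{\mathbb EB^2}n-\frac{\mathbb EB^3}{n^2}\succeq\frac{\mathbb EB^2}{2n}.
$$
By $\|\zeta_1\|^2\ge\langle\zeta_1,P\zeta_1\rangle$ and Jensen's inequality,
$$\operatorname{Tr}(P\,\mathbb EB^2)=\mathbb E\big[\|\zeta_1\|^2\langle\zeta_1,P\zeta_1\rangle\big]-\operatorname{Tr}P^3\ge\mathcal N_2^2-\mathcal N_2.$$
Hence, for each $t\ge t_0$ and all large $n$,
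$$ct^{1-2/\beta}\le H_n(t)\le Ct^{1-2/\beta},$$
with $c,C$ independent of $t$. Since $\beta\ne2$, this contradicts (24) when $t/t_0$ is large.

**(b) The moment threshold.** Put $\lambda(n)=n^{-\beta}\sqrt{\ln n}$ and fix $\max(1,\beta-1)<\gamma<\gamma'<\beta$. Let $n$ run through a rapidly increasing sequence of large integers. We choose it so that the sets $\mathcal M_n=\{m\in\mathbb N:n^\gamma\le2^m\le n^{\gamma'}\}$ are disjoint and $\sum_n8n^{\gamma'-\beta}\le1/2$.

For each such $n$ and each $m\in\mathcal M_n$, take $D_m=\lceil2^mn^{1-\beta}\rceil\le2^{m+1}n^{1-\beta}$ new pairs of points $\{a,a'\}$. Give each point mass $1/n$. On each pair, set $k(x,x')=\phi(x)\phi(x')$, where
$$
\phi(a)^2=n2^{-m}\le1,\qquad\phi(a')^2=n\lambda(n)\le\phi(a)^2 .
$$
The pairs have total mass at most $1/2$. Spread the remaining mass uniformly on a copy of $[0,1]$, with kernel $c\sum_jj^{-\beta}\cos(2\pi j(x-x'))$. Set $k=0$ between different components.

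We check the assumptions. On a pair of index $m$ we have $\ell_\nu\le n/(1+2^m\nu)$, and on the interval $\ell_\nu\le C\nu^{-1/\beta}$. Thus
$$
\int\ell_\nu^\beta\,d\mu\le\frac C\nu+4\sum_{m\ge0}\frac{2^m}{(1+2^m\nu)^\beta}\le\frac C\nu .
$$
This is (2) with $p=\beta$, and it implies $\lambda_j\le Cj^{-\beta}$. The interval supplies the matching lower bound.

Now take a sample whose size $n$ belongs to the sequence, and consider a pair of index $m\in\mathcal M_n$. With probability $(1-2/n)^{n-1}\ge1/8$, the sample misses $a$ and contains $a'$ exactly once. On the corresponding one-dimensional block of $\mathcal H$, we then have $T_X=\lambda$ and $T\ge2^{-m}$. By (7), this block contributes at least $\sigma^22^{-m}/(4n\lambda)$ to $\mathbf{Var}$.

Summing over the pairs, $\mathbf{Var}$ dominates a random variable with values in $[0,V_n]$ and mean at least $V_n/8$, where
$$
V_n=\sum_{m\in\mathcal M_n}\frac{\sigma^2D_m2^{-m}}{4n\lambda}\ge\frac{\sigma^2\,\#\mathcal M_n}{4\sqrt{\ln n}}\to\infty .
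$$
So $\mathbb P\{\mathbf{Var}\ge V_n/16\}\ge1/16$. Since $\mathcal E_n\to0$, (1) fails.

**(c) The jump.** Let $k(x,x')=\min(x,x')$ on $[0,1]$ with the uniform distribution. Then $\lambda_j=(\pi(j-\frac12))^{-2}$ and $|e_j|\le\sqrt2$. Take $f^*=\sum_{m\ge1}2^{-m}e_{2^m}$, which lies in $[\mathcal H]^s$ for all $s<1$. Let $j=j(n)$ be the power of two in $[n^{1/4},2n^{1/4})$.

On each region where the order of the $x_i$ is fixed, $\det\big(\lambda_jI-n^{-1}(k(x_i,x_l))_{i,l}\big)$ is a polynomial with nonzero constant term. Hence $\lambda_j$ is almost surely not an eigenvalue of $T_X$. We can therefore choose a deterministic $\lambda'\in(\lambda_j,\lambda_{j-1})$ such that $T_X$ has no eigenvalue in $[\lambda_j,\lambda']$ with probability at least $1-1/n$.

On that event, the cut-off estimators at $\lambda_j$ and $\lambda'$ coincide. However, since $j/n=o(j^{-2})$,
$$
\mathcal E_n(\lambda_j)\sim\tfrac13j^{-2},\qquad\mathcal E_n(\lambda')\sim\tfrac43j^{-2}.
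$$
So (1) fails for at least one of these two sequences, and both are of order $n^{-1/2}$. $\square$

## References

[1] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[2] F. Bauer, S. Pereverzev, L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.

[3] S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.

[4] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[5] M. Caspers, S. Montgomery-Smith, D. Potapov, F. Sukochev. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.* 267, 2014. arXiv:1209.3948.

[6] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

[7] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.* 52, 2024.

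[8] E. De Vito, L. Rosasco, A. Toigo. Learning sets with separating kernels. arXiv:1204.3573.

[9] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21, 2020.

[10] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[11] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[12] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[13] G. Lecué, Z. Li, Z. Shang. Sharp convergence rates for spectral methods via the feature space decomposition method. arXiv:2512.14473, 2025.

[14] Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.

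[15] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. arXiv:2309.13337, 2023.

[16] Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.

[17] W. Lu, Q. Lin, Y. Xia, D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.

[18] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[19] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[20] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.

[21] D. Potapov, F. Sukochev. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.* 207, 2011.

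[22] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[23] M. Velikanov, M. Panov, D. Yarotsky. Generalization error of spectral algorithms. ICLR, 2024.

[24] Y. Yang. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617, 2025.

[25] H. Zhang, Y. Li, Q. Lin. On the optimality of misspecified spectral algorithms. *JMLR* 25, 2024.
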